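# A short convergence proof for the regularization extragradient method with an infinite family of inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong (Filomat, 2023) proved strong convergence of a regularization extragradient method in a real Hilbert space. The limit solves a Lipschitz continuous monotone variational inequality and is a common zero of countably many uniformly inverse strongly monotone operators, provided that such a point exists. We give a short, self-contained proof of this theorem. The iterates are compared with two fixed points of the feasible set instead of a moving regularization solution, and the weak topology is not used. The proof also removes both rate conditions of the theorem. It is enough that the regularization parameters decrease to zero, that the step sizes satisfy the usual extragradient bound, and that the products of the two have a divergent sum.

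*2020 Mathematics Subject Classification.* 47J25, 47H05, 47J20.

*Keywords.* Browder–Tikhonov regularization; extragradient method; Lyapunov function.

## 1. Introduction and preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. An operator $A:K\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $K$, and *$\lambda$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2$ on $K$, where $\lambda>0$. In the second case $A$ is $(1/\lambda)$-Lipschitz continuous. We write
$$VI(K,A)=\{p\in K:\ \langle Ap,p-x\rangle\le0\ \ \forall x\in K\}.$$

We work under the following hypothesis.

**(H)** The operator $A_0:K\to H$ is monotone and $L_0$-Lipschitz continuous, with $L_0>0$. For $i\ge1$, the operator $A_i:K\to H$ is $\lambda_i$-inverse strongly monotone, and $\lambda=\inf_{i\ge1}\lambda_i>0$. Moreover,
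$$\Gamma:=VI(K,A_0)\cap S\ne\emptyset,\qquad S=\{x\in K:\ A_ix=0\ \ \forall i\ge1\}.\tag{1}$$

Given $x^+\in H$, the task is to compute the point $p_*$ of $\Gamma$ nearest to $x^+$.

For a single variational inequality, Antipin and Vasiliev [1] combined Korpelevich's extragradient method [10] with regularization. Buong added finitely many inverse strongly monotone operators in [4] and infinitely many in [5]. To describe the latter work, fix $\mu\in(0,1)$ and weights $\gamma_i>0$ with $\sum_{i\ge1}\gamma_i=1$. For parameters $\alpha_k,\beta_k>0$ put
$$\gamma^k=\sum_{i=1}^k\gamma_i,\qquad A^k=A_0+\alpha_k^\mu\sum_{i=1}^k\frac{\gamma_i}{\gamma^k}A_i,\qquad F_kx=A^kx+\alpha_k(x-x^+).$$
The regularization solutions are defined by
$$u^k\in VI(K,F_k),\tag{2}$$
and the iterative method is
$$x^1\in K,\qquad y^k=P_K(x^k-\beta_kF_kx^k),\qquad x^{k+1}=P_K(x^k-\beta_kF_ky^k).\tag{3}$$
With $\tilde\alpha_k=\alpha_{k-1}/\alpha_k-1$, the main result of [5] reads as follows.

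**Theorem 1.1** ([5, Theorem 2.2]). *Assume (H) and*

(a) *$\alpha_k\in(0,1)$ decreases strictly to $0$, $\sup_k\beta_k<1/L_0$ and $\sum_k\alpha_k\beta_k=\infty$;*

(b) *$\tilde\alpha_k/(\beta_k\alpha_k^{2-\mu})\to0$;*

(c) *$\gamma_k/(\beta_k\alpha_k^{2-\mu})\to0$.*

*Then the sequence $\{x^k\}$ in (3) converges strongly to $p_*$.*

The proof in [5] has three stages. It shows that $u^k\to p_*$, using weak compactness, demiclosedness and Minty's lemma. It then estimates $\|u^k-u^{k-1}\|$. Finally, it shows by a lemma on recursive inequalities that $x^k$ keeps up with $u^k$, which is where (b) and (c) are needed. Regularization solutions also underlie the analysis of related methods, such as that of [9].

A second approach first proves that a residual tends to zero and then examines weak cluster points. Cominetti, Peypouquet and Sorin [7] treated the continuous flow of one maximal monotone operator, for a vanishing, nonintegrable parameter of bounded variation. An earlier result of Reich for nonincreasing parameters is described in [2]. Boţ and Chenchene [2] used the residual approach for an anchored extragradient method, and Chen [6] obtained residual rates for (3) with $\alpha_k$ of order $1/k$. These two extragradient results concern one operator, $K=H$ and a constant step size.

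We estimate neither the motion of $u^k$ nor a residual. We fix one point $v\in K$ near $p_*$ and a number $\delta>0$, and study
$$V_k=\|x^k-p_*\|^2+\frac{\alpha_k}{\delta}\|x^k-v\|^2 .$$
The standard extragradient inequality, written at $p_*$ and at $v$, produces two unknown terms that cancel for this choice of weight. Since the weight does not increase, changing it from one step to the next costs nothing. This proves Theorem 1.1 with (a), (b) and (c) replaced by the single weaker assumption

**(a\*)** $\alpha_{k+1}\le\alpha_k$, $\ \alpha_k\to0$, $\ \limsup_k\beta_k<1/L_0$ and $\sum_k\alpha_k\beta_k=\infty$.

The estimate at $p_*$ alone is a discrete form of [7, Proposition 6]. Comparison with a fixed regularization solution is familiar from the study of Halpern's iteration, for example in [11], where it is combined with asymptotic regularity. To our knowledge, the use of $V_k$ and Lemma 2.1 below are new.

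Besides Banach's contraction principle, we need only the characterization of $P_Ka$ as the point of $K$ with
$$\langle a-P_Ka,z-P_Ka\rangle\le0\quad\forall z\in K,\tag{4}$$
the identity
$$2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2,\tag{5}$$
and two classical lemmas, which we prove in full. The first is Korpelevich's estimate [10]. The second goes back to Browder [3], and its proof follows Halpern's argument [8].

**Lemma 1.2.** *Let $F:K\to H$ be $L$-Lipschitz continuous, $\beta>0$, $x\in K$, $y=P_K(x-\beta Fx)$ and $x'=P_K(x-\beta Fy)$. Then, for every $z\in K$,*
$$\|x'-z\|^2\le\|x-z\|^2-(1-\beta^2L^2)\|x-y\|^2-2\beta\langle Fy,y-z\rangle.$$

*Proof.* By (4),
$$\beta\langle Fy,x'-z\rangle\le\langle x-x',x'-z\rangle,\qquad \beta\langle Fx,y-x'\rangle\le\langle x-y,y-x'\rangle.$$
Adding these inequalities and expanding the right-hand sides gives
$$2\beta\langle Fy,y-z\rangle\le\|x-z\|^2-\|x'-z\|^2-\|x-y\|^2-\|y-x'\|^2+2\beta\langle Fy-Fx,y-x'\rangle.$$
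The last term is at most $\beta^2L^2\|x-y\|^2+\|y-x'\|^2$. □

**Lemma 1.3.** *Let $G:K\to H$ be monotone and Lipschitz continuous.*

(i) *For each $\delta>0$, the set $VI(K,G+\delta I)$ consists of one point $v_\delta$.*

(ii) *If $VI(K,G)\neq\emptyset$, then this set has a unique element $p$ of least norm, and $v_\delta\to p$ strongly as $\delta\downarrow0$.*

*Proof.* (i) Let $L>\delta$ be a Lipschitz constant of $F=G+\delta I$. Expanding the square shows that $P_K(I-\delta L^{-2}F)$ is a contraction of $K$ with constant $(1-\delta^2/L^2)^{1/2}$. By (4), its fixed points are the elements of $VI(K,F)$.

(ii) Let $v_0$ be any element of $VI(K,G)$, and let $0\le\eta<\delta$. Test the inequalities for $v_\delta$ and $v_\eta$ at each other and add. Monotonicity gives
$$0\ge\langle\delta v_\delta-\eta v_\eta,v_\delta-v_\eta\rangle\ge(\delta-\eta)\langle v_\delta,v_\delta-v_\eta\rangle,$$
so, by (5),
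$$\|v_\delta-v_\eta\|^2\le\|v_\eta\|^2-\|v_\delta\|^2.\tag{6}$$
As $\delta\downarrow0$, the norm $\|v_\delta\|$ is therefore nondecreasing and bounded by $\|v_0\|$, and (6) shows that $v_\delta$ is Cauchy. Its limit $p$ belongs to $VI(K,G)$ by continuity. Finally, (6) with $\eta=0$ yields $\|p-v_0\|^2\le\|v_0\|^2-\|p\|^2$ for every $v_0\in VI(K,G)$. □

Section 2 contains the convergence proofs. Section 3 gives an application and examples of admissible parameters.

## 2. Main results

Assume (H). Translating $K$ and the arguments of all operators, we may take $x^+=0$ in the proofs. Put
$$B_k=\sum_{i=1}^k\gamma_iA_i,\qquad s_k=\frac{\alpha_k^\mu}{\gamma^k},\qquad\text{so that}\quad A^k=A_0+s_kB_k .$$
If $\alpha_k\to0$, then $s_k\to0$ and $s_k/\alpha_k\to\infty$.

Let $q\in\Gamma$ and $y\in K$. Since $\|A_iy\|\le\|y-q\|/\lambda$, the operators $B_k$ converge pointwise to $B=\sum_{i\ge1}\gamma_iA_i$. The operator $G=A_0+B$ is monotone and Lipschitz continuous. By (H) and the Cauchy–Schwarz inequality,
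$$\langle A_0y,y-q\rangle\ge0,\qquad \langle B_ky,y-q\rangle\ge\lambda\sum_{i=1}^k\gamma_i\|A_iy\|^2\ge\lambda\|B_ky\|^2.\tag{7}$$
If $y\in VI(K,G)$, then (7) gives $0\ge\langle Gy,y-q\rangle\ge\lambda\sum_{i\ge1}\gamma_i\|A_iy\|^2$, so $y\in S$. As $G=A_0$ on $S$, we conclude that $VI(K,G)=\Gamma$. Thus $p_*$ is well defined, and it is the point $p$ of Lemma 1.3.

For $y,z\in K$ define
$$h_k(y,z)=\|y-z\|^2-\frac2{\alpha_k}\langle F_ky,y-z\rangle=\|z\|^2-\|y\|^2-\frac2{\alpha_k}\langle A^ky,y-z\rangle,\tag{8}$$
where the second equality is (5). The following estimate is the key step.

**Lemma 2.1.** *Assume (H), $x^+=0$ and $\alpha_k\to0$. For every $\varepsilon>0$ there are $\delta>0$, $v\in K$ and $k_0$ such that*
$$h_k(y,p_*)+\frac{\alpha_k}{\delta}h_k(y,v)\le\varepsilon\qquad\forall y\in K,\ \ \forall k\ge k_0.\tag{9}$$

*Proof.* By Lemma 1.3, we can fix $\delta$ so that $v=v_\delta$ satisfies $\|p_*\|^2-\|v\|^2<\varepsilon$. From (7),
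$$h_k(y,p_*)\le\|p_*\|^2-\|y\|^2-\frac{2\lambda s_k}{\alpha_k}\|B_ky\|^2.\tag{10}$$
Put $e_k=Bv-B_kv$ and $w=(1-s_k)B_ky+e_k$. We have $A^ky=(A_0+B_k)y-(1-s_k)B_ky$. The monotonicity of $A_0+B_k$, followed by the definition of $v$, gives
$$\langle A^ky,y-v\rangle\ge\langle Gv-w,y-v\rangle\ge-\langle\delta v+w,y-v\rangle.\tag{11}$$
Now use
$$2\langle v,y-v\rangle=\|y\|^2-\|v\|^2-\|y-v\|^2,\qquad \frac2\delta\langle w,y-v\rangle\le\|y-v\|^2+\frac{\|w\|^2}{\delta^2}.$$
Together with (8) and (11), these yield
$$\frac{\alpha_k}{\delta}h_k(y,v)\le\frac{\alpha_k}{\delta}\|v\|^2+\|y\|^2-\|v\|^2+\frac{\|w\|^2}{\delta^2}.\tag{12}$$

For large $k$ we have $s_k\le1$ and $\lambda s_k/\alpha_k\ge\delta^{-2}$. The first inequality implies $\|w\|^2\le2\|B_ky\|^2+2\|e_k\|^2$. When (10) and (12) are added, the terms $\|y\|^2$ cancel and the terms $\|B_ky\|^2$ have a nonpositive total. Hence the left-hand side of (9) is at most
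$$\|p_*\|^2-\|v\|^2+\frac{\alpha_k}{\delta}\|v\|^2+\frac{2}{\delta^2}\|e_k\|^2 .$$
This bound does not depend on $y$, and it tends to $\|p_*\|^2-\|v\|^2<\varepsilon$. □

The convergence of the regularization solutions, [5, Theorem 2.1(i), (ii)], follows at once. It is not needed for the iterative method.

**Theorem 2.2.** *Assume (H). Then (2) has a unique solution $u^k$ for each $k$. If $\alpha_k\to0$, then $u^k\to p_*$ strongly.*

*Proof.* Existence and uniqueness follow from Lemma 1.3(i) applied to $A^k$. By (2) and (8), $0\le\|u^k-z\|^2\le h_k(u^k,z)$ for all $z\in K$. Taking $y=u^k$ in (9) gives $\|u^k-p_*\|^2\le\varepsilon$ for $k\ge k_0$. □

We now prove the main result, which contains Theorem 1.1.

**Theorem 2.3.** *Assume (H) and (a\*). Then, for any $x^+\in H$, $x^1\in K$, $\mu\in(0,1)$ and positive weights $\gamma_i$ with sum $1$, the sequence $\{x^k\}$ in (3) converges strongly to $p_*$.*

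*Proof.* Put $\theta_k=\alpha_k\beta_k$. The operator $F_k$ has the Lipschitz constant $L_k=L_0+s_k/\lambda+\alpha_k$, which tends to $L_0$. Since $\theta_k\to0$ and $\limsup_k\beta_kL_k<1$, we have $\theta_k\le1-\beta_k^2L_k^2$ for large $k$. For these $k$ and all $z\in K$, Lemma 1.2 and (8) give
$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-\theta_k\big(\|x^k-y^k\|^2+\|y^k-z\|^2\big)+\theta_kh_k(y^k,z)\\&\le(1-\theta_k/2)\|x^k-z\|^2+\theta_kh_k(y^k,z).\end{aligned}\tag{13}$$

Given $\varepsilon>0$, take $\delta$ and $v$ from Lemma 2.1 and set
$$V_k=\|x^k-p_*\|^2+\frac{\alpha_k}{\delta}\|x^k-v\|^2 .$$
Add (13) at $z=p_*$ to $\alpha_k/\delta$ times (13) at $z=v$. By $\alpha_{k+1}\le\alpha_k$ and (9), there is $m$ such that
$$V_{k+1}\le(1-\theta_k/2)V_k+\theta_k\varepsilon\qquad\forall k\ge m.$$
Consequently,
$$V_{n+1}-2\varepsilon\le(V_m-2\varepsilon)\prod_{k=m}^n(1-\theta_k/2)\qquad\forall n\ge m.$$
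The product tends to $0$ because $\sum_k\theta_k=\infty$. Thus $\limsup_k\|x^k-p_*\|^2\le2\varepsilon$, and $\varepsilon$ is arbitrary. □

**Remark 1.** The increment estimate [5, Theorem 2.1(iii)] has played no role. For completeness we recall its proof, for nonincreasing $\alpha_k\to0$ and $x^+=0$. By Theorem 2.2, some $M$ bounds all the norms $\|u^k\|$ and $\|A_iu^k\|$, $i\ge1$. Testing (2) for $k$ and $k-1$ at each other gives $\alpha_k\|u^k-u^{k-1}\|\le\|(F_k-F_{k-1})u^{k-1}\|$. With $C=B_{k-1}/\gamma^{k-1}$,
$$F_k-F_{k-1}=\alpha_k^\mu\frac{\gamma_k}{\gamma^k}(A_k-C)-(\alpha_{k-1}^\mu-\alpha_k^\mu)C-\tilde\alpha_k\alpha_kI .$$
Since $0\le\alpha_{k-1}^\mu-\alpha_k^\mu\le\tilde\alpha_k\alpha_k^\mu$, we obtain
$$\|u^k-u^{k-1}\|\le\big[(\tilde\alpha_k+2\gamma_k/\gamma^k)\alpha_k^{\mu-1}+\tilde\alpha_k\big]M.$$

The same argument removes the rate conditions from the variant in [5, Theorem 2.4].

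**Theorem 2.4.** *Let $A_i:K\to H$ be $\lambda$-inverse strongly monotone for all $i\ge0$, let $\Gamma\neq\emptyset$, and let $\gamma_i>0$ with $\sum_{i\ge0}\gamma_i=1$. Assume (a\*) with $L_0=1/\lambda$. Then method (3), with $A^k$ replaced by*
$$\overline A^k=\frac{\gamma_0A_0+\dots+\gamma_kA_k}{\gamma_0+\dots+\gamma_k},$$
*converges strongly to $p_*$.*

*Proof.* Take $G=\gamma_0A_0+B$. As before, $VI(K,G)=\Gamma$. The operators $\overline A^k$ are monotone and converge pointwise to $G$. By (7), inequality (10) holds without its last term. By monotonicity, (11) and hence (12) hold with $w=Gv-\overline A^kv$, which is independent of $y$ and tends to $0$. Adding the two bounds gives (9). The proof of Theorem 2.3 now applies with $L_k=1/\lambda+\alpha_k$. □

## 3. Applications and examples

### 3.1. Common fixed points of strictly pseudo-contractive operators

As in [5], call $T:K\to H$ *$\lambda$-strictly pseudo-contractive* if $I-T$ is $\lambda$-inverse strongly monotone.

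**Theorem 3.1.** *Let $T_i:K\to H$, $i\ge1$, be $\lambda_i$-strictly pseudo-contractive operators with $\inf_i\lambda_i>0$ and a common fixed point. Let $\alpha_k>0$ be nonincreasing with limit $0$, let $\beta_k>0$ be bounded, and let $\sum_k\alpha_k\beta_k=\infty$. Then method (3) with $A_0=0$ and $A_i=I-T_i$ converges strongly to the common fixed point nearest to $x^+$.*

*Proof.* Here $\Gamma$ is the set of common fixed points. Every positive number is a Lipschitz constant of $A_0$, so Theorem 2.3 applies with $L_0$ small enough. □

### 3.2. Examples of parameters

Let $\alpha_k=(k+1)^{-b}$ and $\beta_k=\beta(k+1)^{-a}$, where $a\ge0$, $b>0$ and $0<\beta<1/L_0$. Condition (b) requires $a+(2-\mu)b<1$, whereas (a\*) requires only $a+b\le1$. In particular, Theorem 2.3 covers a constant step size with $\alpha_k=1/(k+1)$, which Theorem 1.1 excludes.

The divergence of $\sum_k\alpha_k\beta_k$ cannot be omitted. Take $K=H$, $x^+=0$ and $A_i=0$ for all $i\ge0$. Then $p_*=0$ and $x^{k+1}=(1-\theta_k+\theta_k^2)x^k$. If $\sum_k\theta_k<\infty$ and $x^1\ne0$, the iterates have a nonzero limit.
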